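# The Price of Not Knowing the Speed in Online Scheduling on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm is *universally scalable* if it is $(1+\epsilon)$-speed $O_\epsilon(1)$-competitive for all $\epsilon>0$ at once, without being told $\epsilon$. We ask when such an algorithm exists for minimizing $\sum_{i,j} w_{ij}f(F_j)$ on arbitrarily many unrelated machines, with preemption and without migration. Here $F_j$ is the flow-time of job $j$, weights may depend on the machine, and $f$ is continuous, non-decreasing and zero only at $0$.

1. A deterministic universally scalable algorithm exists if and only if $f$ is within a constant factor of a concave function. For concave costs, even job-dependent ones, a greedy rule is $(1+\epsilon)$-speed $(1+2/\epsilon)$-competitive.
2. In particular, no deterministic non-migratory algorithm is universally scalable for the weighted $\ell_k$-norm of flow-time with $k>1$. This disproves a theorem of Nguyen (ESA 2013). For immediate-dispatch algorithms, the impossibility holds even with machine-independent weights.
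3. Randomization removes the obstacle. Suppose that $f(2z)=O(f(z))$ and that deterministic immediate-dispatch algorithms are scalable when they know $\epsilon$. Then one randomized algorithm is universally scalable against an oblivious adversary. This covers the weighted $\ell_k$-norm for every integer $k\ge2$, with a ratio exponential in a power of $1/\epsilon$.

## 1 Introduction

Jobs arrive over time at a set of unrelated machines. When job $j$ is released, the scheduler learns its size $p_{ij}$ and weight $w_{ij}$ on each machine $i$. The job has to be run on a single machine $i$, and it then costs $w_{ij}f(F_j)$, where the *flow-time* $F_j$ is the time from its release to its completion. The choice $f(z)=z$ gives weighted flow-time. The choice $f(z)=z^k$ gives the $k$-th power of the weighted $\ell_k$-norm, which is the usual way to penalize starvation.

Already for $f(z)=z$, no online algorithm has a bounded competitive ratio. These problems are therefore studied with *resource augmentation* [14]: the algorithm's machines are $1+\epsilon$ times faster than those of the offline adversary. A problem has a *scalable* algorithm if a bounded ratio can be achieved for every $\epsilon>0$.

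This definition can be read in two ways (see [10,12]). In the *existential* reading, the algorithm may be tuned to $\epsilon$. In the *universal* reading, one algorithm must work for all $\epsilon$. The distinction matters because $\epsilon$ describes a hypothetical adversary, and a real scheduler cannot observe it.

On unrelated machines, a universally scalable algorithm is known for weighted flow-time [1], whereas the algorithms of [1,11] for $\ell_k$-norms use $\epsilon$. Nguyen [16] announced a deterministic algorithm that does not use $\epsilon$ and is scalable for a class of convex costs containing the $\ell_k$-norms. He presented it as the answer to an open question of Im [10].

We study the general question: *for which cost functions does a scheduler need to know its speed advantage, and can random choices replace that knowledge?*

### 1.1 Approach and Contributions

As in [16], the algorithm runs at unit speed and the adversary is slowed down. Let $R_A(\sigma)$ be the competitive ratio of algorithm $A$ against an adversary of speed $\sigma<1$. We study how the value of $R_A$ at one speed constrains its value at another. For deterministic algorithms the answer is governed by

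$$\Gamma(f)=\sup_{0<x\le y}\frac{f(y)/y}{f(x)/x}\in[1,\infty],$$

which is finite exactly when $f$ is within a constant factor of a concave function. Throughout, schedules are non-migratory, and $f$ is continuous, non-decreasing and zero only at $0$.

1. In Section 3, we give one deterministic algorithm with $R_A(\sigma)\le\frac{1+\sigma}{1-\sigma}\Gamma(f)$ for all $\sigma<1$. For concave costs that depend arbitrarily on the job and the machine, it is $(1+\epsilon)$-speed $(1+2/\epsilon)$-competitive. The best bound we know of for job-dependent concave costs was $4(1+\epsilon)^2/\epsilon^2$, on a single machine [2].

2. In Section 4, we show that with machine-dependent weights every deterministic universally scalable algorithm has $R_A(\sigma)\ge\sigma\Gamma(f)/80$. So none exists if $\Gamma(f)=\infty$, and otherwise the best ratio of such an algorithm at a fixed $\sigma$ is $\Theta(\Gamma(f))$. For the $\ell_k$-norm we obtain a trade-off. A deterministic algorithm with *any* finite ratio against speed $1-\eta$ has ratio $\Omega(\eta^{-(1-1/k)})$ against speed $1/2$. For $k>1$ and immediate dispatch, we also prove the impossibility with machine-independent weights.

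3. In Section 5, we assume $f(2z)=O(f(z))$ and turn any existentially scalable family of deterministic immediate-dispatch algorithms into one randomized algorithm that is universally scalable against an oblivious adversary. For the weighted $\ell_2$-norm, for instance, universal scalability is thus possible with randomization and impossible without it.

The second result contradicts Theorem 5 and Corollary 1 of [16]. In Section 4.3 we also give a two-machine counterexample to the algorithm stated there. The other results of [16] are not affected.

The lower bound works as follows. A job is made to wait behind a stream of tiny jobs of load $1-\eta$. A slow adversary sends the whole stream to other machines at a moderate cost. To compete with it, the algorithm cannot let the waiting job starve, so it must divert part of the stream as well. Every diverted job is then put behind a stream of its own, and the algorithm's cost grows exponentially. Meanwhile, an adversary of speed $1-\eta$ serves all streams in place almost for free.

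### 1.2 Related Work

Chadha et al. [5] gave the first scalable algorithm for weighted flow-time on unrelated machines. Anand et al. [1] obtained the ratio $O(1/\epsilon)$ by dual fitting. Section 3 uses their method, in the Lagrangian form of [16]. Its new ingredient is a slope that each job fixes on arrival. For weighted $\ell_k$-norms, Im and Moseley [11] proved the ratio $O(k/\epsilon^{2+2/k})$, improved to $O(k/\epsilon^{2+1/k})$ in [1].

In simpler environments, $\ell_k$-norms can be handled without knowing $\epsilon$. Highest Density First does so on one machine [4], and Shortest Remaining Processing Time does so for unweighted jobs on identical machines [9].

General cost functions on one machine were studied by Im et al. [13], who gave a scalable algorithm for twice-differentiable concave $f$. Still on one machine, Angelopoulos et al. [2] obtained the ratio $1+1/\epsilon$ for a common concave $f$, and the bound quoted above for differentiable job-dependent concave costs. Etesami [8] treated job-dependent convex costs on unrelated machines, with guarantees that depend on their curvature.

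The closest predecessor of our lower bound is due to Edmonds [6]. For non-clairvoyant scheduling with speed-up curves, LAPS is existentially scalable [7]. Edmonds showed that, under a regularity assumption, each fixed deterministic algorithm needs a speed bounded away from $1$. In that model the characteristics of the jobs are hidden. In ours the algorithm knows everything about each released job.

Section 5 draws on two classical ideas, namely combining online algorithms [3] and choosing thresholds at random on a logarithmic scale [15]. The difficulty specific to our setting is that a switch of algorithms leaves unfinished jobs behind, and the spare capacity available for them may be arbitrarily small.

## 2 Preliminaries

Jobs $1,\dots,n$ are indexed in order of arrival, and $I_j$ is the instance formed by the first $j$ jobs of $I$. Job $j$ has release time $r_j$, sizes $p_{ij}\in(0,\infty]$ and weights $w_{ij}>0$. An infinite size means that the job cannot use the machine. A schedule must complete every job on a single machine, and a machine may preempt jobs or divide its speed among them. The *residual density* of a job is its weight divided by its remaining size.

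An online algorithm knows the number of machines. It assigns each job irrevocably to a machine before processing it. It is *immediate-dispatch* if it does so on arrival.

Let $A(I)$ be the cost of algorithm $A$ at unit speed, and let $\mathrm{OPT}_\sigma(I)$ be the optimal cost at speed $\sigma$. Define

$$R_A(\sigma)=\sup_I\ \mathbb E[A(I)]/\mathrm{OPT}_\sigma(I).$$

The supremum is over instances with any number of machines, fixed before the algorithm's random choices. We call $A$ *$(1+\epsilon)$-speed $c$-competitive* if $R_A(1/(1+\epsilon))\le c$, and *universally scalable* if $R_A(\sigma)<\infty$ for all $0<\sigma<1$.

A *cost function* is a continuous non-decreasing $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The following facts are standard.

**Lemma 1.** *Let $f$ be a cost function and $\Gamma=\Gamma(f)$. Then $\Gamma<\infty$ if and only if $f\le h\le Cf$ for some concave $h$ and constant $C$. In that case $g(z)=\sup_{c\ge1}f(cz)/c$ is non-decreasing, $g(z)/z$ is non-increasing, and $f\le g\le\Gamma f$.*

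*Proof.* If $h$ exists, then $h(z)/z$ is non-increasing, so $\Gamma\le C$. Conversely, if $\Gamma<\infty$, then $f(z)\le f(x)(1+\Gamma z/x)$ for all $z\ge0$ and $x>0$. The infimum of the right-hand side over $x$ is concave in $z$ and lies between $f$ and $(1+\Gamma)f$. The claims about $g$ follow from its definition and from $g(z)/z=\sup_{y\ge z}f(y)/y$. □

## 3 Concave Cost Functions

**The Problem.** In this section, job $j$ costs $g_{ij}(F_j)\ge0$ if it is run on machine $i$. The functions $g_{ij}$ are revealed at time $r_j$. We assume that $g_{ij}(z)$ is non-decreasing and $g_{ij}(z)/z$ is non-increasing. Every concave cost function qualifies.

**Scheduling Policy.** Each machine keeps its pending jobs in a queue and runs the first one. Each queued job $u$ has a *slope* $\phi_u$, which never changes.

**Assignment Policy.** When job $j$ arrives, consider each machine $i$ that it can use and each position in that machine's queue, including the front. Let $\theta$ be $p_{ij}$ plus the remaining size of the jobs ahead of the position. The *price* of the position is

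$$g_{ij}(\theta)+p_{ij}\sum_{u\text{ behind the position}}\phi_u .$$

Insert $j$ at a position of minimum price. Let $\theta_j$ be the corresponding value of $\theta$, and set $\phi_j=g_{ij}(\theta_j)/\theta_j$.

**Dual Variables.** Let $\lambda_j$ be the price of the position chosen for $j$, and let $G=\sum_j\lambda_j$. Let $\gamma_i(t)$ be the sum of the slopes of the jobs pending on machine $i$ at time $t$.

**Lemma 2.** *We have $G=\sum_i\int_0^\infty\gamma_i(t)\,dt$, and the cost of the algorithm is at most $G$.*

*Proof.* The flow-time $F_u$ equals $\theta_u$ plus the sizes of the jobs later inserted ahead of $u$. Collecting the terms containing $\phi_u$ gives $G=\sum_u\phi_uF_u$, which equals the stated integral. Since $F_u\ge\theta_u$, a job $u$ on machine $i$ costs $g_{iu}(F_u)\le\phi_uF_u$. □

**Lemma 3.** *For every job $j$, every machine $i$ that it can use and every $t\ge r_j$,*
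$$\lambda_j\le g_{ij}(t-r_j+p_{ij})+p_{ij}\gamma_i(t).$$

*Proof.* Take the queue of $i$ when $j$ arrives. Consider the position just behind the jobs that would be completed by time $t$ if nothing more were inserted. It has $\theta\le t-r_j+p_{ij}$. Insertions only postpone completions, so all jobs behind this position are still pending at time $t$. Their slopes therefore sum to at most $\gamma_i(t)$. □

**Theorem 1.** *If every $g_{ij}(z)$ is non-decreasing and every $g_{ij}(z)/z$ is non-increasing, the algorithm has ratio at most $\frac{1+\sigma}{1-\sigma}$ against every speed $\sigma<1$. That is, it is $(1+\epsilon)$-speed $(1+2/\epsilon)$-competitive for all $\epsilon>0$.*

*Proof.* Suppose that the adversary runs $j$ on machine $i$ at rate $x_j(t)$, with flow-time $F_j^*$. Then $p_{ij}\le\sigma F_j^*$. Whenever $x_j(t)>0$,

$$g_{ij}(t-r_j+p_{ij})\le g_{ij}\big((1+\sigma)F_j^*\big)\le(1+\sigma)g_{ij}(F_j^*).$$

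Multiplying the inequality of Lemma 3 by $x_j(t)/p_{ij}$ and integrating gives

$$\lambda_j\le(1+\sigma)g_{ij}(F_j^*)+\int x_j(t)\gamma_i(t)\,dt.$$

The rates on each machine sum to at most $\sigma$. Summing over $j$ thus gives $G\le(1+\sigma)\mathrm{OPT}_\sigma+\sigma G$, and Lemma 2 concludes the proof. □

Taking $g_{ij}=w_{ij}g$, with $g$ from Lemma 1, gives the following.

**Corollary 1.** *If $f$ is a cost function with $\Gamma(f)<\infty$, then one deterministic immediate-dispatch algorithm $A$ has $R_A(\sigma)\le\frac{1+\sigma}{1-\sigma}\Gamma(f)$ for all $\sigma<1$.*

## 4 Lower Bounds for Deterministic Algorithms

**The Problem.** We return to the objective $\sum_{i,j}w_{ij}f(F_j)$ and fix a deterministic algorithm $A$. We build instances in response to its decisions and evaluate them with two adversaries, a slow one and a fast one. Sizes that are not specified are infinite.

### 4.1 Arbitrary Cost Functions

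Here $A$ may postpone its assignments. Fix $a>0$, $0<\sigma<1$ and $0<\eta\le1/8$. Let $H\ge1$ and $N\ge1/\eta$ be integers, and put

$$T=\frac a{8\eta},\qquad \Delta=\frac TN\le\frac a8,\qquad K=\frac{f(T)}{f(a/4)}.$$

**Construction.** Every job $u$ has a *value* $v_u$ and its *own machine* $M_u$, on which it has size $a$ and weight $v_u$. The first job, called the root, is released at time $0$ with value $1$.

If $A$ assigns $u$ to $M_u$ at time $t_u$, we say that $u$ is *trapped* at that time. We then release $N$ *children* of $u$, at times $t_u+\Delta,\dots,t_u+N\Delta$. Each child has value $v_u/(\eta N)=8v_u\Delta/a$. Besides its own machine, a child can use $M_u$. There its size is $(1-\eta)\Delta$ and its weight is $K$ times its value.

The root is trapped at some time $t_0$, and we stop releasing jobs after time $t_0+2HT$. There are at most $2HN$ generations below the root. Hence $(N+1)^{2HN}$ machines suffice, and we fix them in advance.

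Let $I(t)$ consist of the jobs released by time $t$. Up to time $t$, the algorithm acts on $I(t)$ as it does on the whole instance. Let $S(t)$ be the total value of the jobs trapped by time $t$. The non-root jobs of $I(t)$ have total value at most $S(t)/\eta$.

**Lemma 4.** *Suppose that $R_A(\sigma)\le\frac{\eta f(T)}{10f(a/\sigma)}$. Then $S(t+2T)\ge2S(t)$ for $t_0\le t\le t_0+2(H-1)T$.*

*Proof.* Run $A$ on $I(t+2T)$ and write $S'=S(t+2T)\ge1$. Call a job $u$ *expensive* if it costs at least $v_uf(T)$ in this run. Let $E$ be the total value of the expensive jobs.

The adversary of speed $\sigma$ can put every job on its own machine. It then pays at most $(1+S'/\eta)f(a/\sigma)\le2S'f(a/\sigma)/\eta$. Since $A$ pays at least $Ef(T)$, the hypothesis gives $E\le S'/5$.

Let $u$ be trapped by time $t$ and not expensive. Then $u$ is completed by time $t_u+T$, so by that time $M_u$ has spent at most $T-a$ on its children. On $M_u$, the children released by time $t_u+T-a/4$ have total size at least

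$$(1-\eta)(T-a/4-\Delta)\ge T-a/4-\Delta-\eta T\ge T-a/2 .$$

Hence at least $a/(2\Delta)$ of them are not completed on $M_u$ by time $t_u+T$. Their total value is at least $4v_u$.

Consider one of these children. If it is run on $M_u$, its flow-time is at least $a/4$, so it is expensive by the choice of $K$. If it is assigned to its own machine after time $t_u+2T$, its flow-time is at least $T$, so it is expensive again. In the remaining case it is trapped by time $t+2T$.

Summing over $u$ gives $4(S(t)-E)\le E+S'$. Therefore $4S(t)\le5E+S'\le2S'$. □

**Theorem 2.** *Let $f$ be a cost function, let weights be machine-dependent, and let $A$ be a deterministic non-migratory algorithm. If $R_A(1-\eta)<\infty$ for some $0<\eta\le1/8$, then for all $a>0$ and $0<\sigma<1$,*
$$R_A(\sigma)\ge\frac{\eta\,f\big(a/(8\eta)\big)}{10\,f(a/\sigma)} .$$

*Proof.* Suppose that the inequality fails. By Lemma 4, $S=S(t_0+2HT)\ge2^H$. On $I(t_0+2HT)$, the algorithm pays at least $Sf(a)$.

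The adversary of speed $1-\eta$ runs each non-root job on the own machine of its parent, starting at its release. The job takes time exactly $\Delta$, so siblings do not overlap. The root is run whenever its machine is free, and its flow-time is at most $T+2a$. This schedule costs at most $f(T+2a)+Kf(\Delta)S/\eta$. Thus

$$R_A(1-\eta)\ge\frac{f(a)}{2^{-H}f(T+2a)+Kf(T/N)/\eta}.$$

The right-hand side tends to infinity as $H,N\to\infty$, a contradiction. □

**Corollary 2.** *In the setting of Theorem 2, every deterministic universally scalable algorithm has $R_A(\sigma)\ge\sigma\Gamma(f)/80$ for all $\sigma<1$. Such an algorithm exists if and only if $f$ is within a constant factor of a concave function.*

*Proof.* Given $0<x\le y$, apply Theorem 2 with $a=\sigma x$ and $\eta=\sigma x/(8y)$. This gives $R_A(\sigma)\ge\frac\sigma{80}\cdot\frac{f(y)/y}{f(x)/x}$. The second statement follows with Lemma 1 and Corollary 1. □

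Applying Theorem 2 to $f(z)=z^k$ and taking $k$-th roots gives the trade-off for norms.

**Corollary 3.** *Consider the $\ell_k$-norm of flow-time with $k>1$ and machine-dependent weights. If a deterministic non-migratory algorithm has a finite ratio against speed $1-\eta$, where $0<\eta\le1/8$, then its ratio against any speed $\sigma<1$ is at least $\frac{\sigma}{80}\,\eta^{-(1-1/k)}$.*

### 4.2 Machine-Independent Weights

The factor $K$ above made it expensive to delay a stream. With one weight per job, the algorithm can afford such a delay. We therefore treat a delayed stream as trapped too. The time scale then shrinks from one generation to the next, and we divide the construction into stages to keep it finite.

Let $f(z)=z^k$ with $k>1$. Let $A$ be an immediate-dispatch algorithm whose ratio against speed $1/2$ is at most $R$, where $R\ge1$, on instances with $w_{ij}=w_j$. Put $\kappa=2^{k+2}$ and fix an integer $b\ge\kappa$ with $b^{k-1}\ge8$. Let $\rho=16b$ and $\mu=2\cdot4^{k+1}\rho$. Choose an integer $L$ with $2^L>6R\mu\kappa$, and set

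$$\tau=b^L,\qquad \eta=\frac1{8\tau4^L},\qquad B=\mu\kappa\tau4^L .$$

These constants depend only on $k$ and $R$. Since $\tau^{k-1}\ge8^L$, we have $\tau^k>6RB$. The integers $H\ge1$ and $N\ge8$ are free parameters.

**Traps.** A *trap* of *scale* $q$ and *value* $v$, set at time $t$, is a set of jobs that $A$ has assigned to one machine and that has two properties at time $t$:

- the remaining sizes of its jobs sum to at least $2q$;
- each of its jobs has residual density at least $v/q^{k+1}$.

The trap is *open* until its jobs have received $q$ further units of processing, at which moment it *closes*. If it has not closed before time $t+cq$, its pending jobs at that time weigh at least $v/q^k$, so they cost at least $c^kv$. This always applies with $c=1$.

**Feeding.** Let $\Delta=q/N$ and $\delta=(1-\eta)\Delta$. To *feed* the trap, we release one job at each of the times $t+\Delta,t+2\Delta,\dots$ at which it is open. The job has weight $w=\mu v\delta/q^{k+1}$. Its size is $\delta$ on the machine of the trap and $q/2$ on each of two new machines. A fed trap has two kinds of *offspring*, both traps of scale $q/4$.

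- A fed job that $A$ sends to a new machine forms a trap of value $4\rho v\delta/q$.
- When the trap closes, the jobs fed to it that are pending on its machine form a trap of value $2\rho v$, provided that their remaining sizes sum to at least $q/2$.

In both cases the density condition holds by the choice of $\mu$.

**Lemma 5.** *If a trap is fed until it closes, and closes within time $q/(8\eta)$ of being set, then its offspring have total value at least $\rho v$.*

*Proof.* Suppose that it is open for time $d$. On its machine, the fed jobs have total size at least $(1-\eta)(d-\Delta)\ge d-q/4$, and they receive at most $d-q$ units of processing. So either at least $q/2$ units of their work are pending there when the trap closes, or at least $q/(4\delta)$ of them were sent to new machines. □

**Stages.** A stage starts with traps of a common scale $q_0$ and total value $X$, on distinct machines. These have *depth* $0$. We feed all traps of depth less than $L$. The offspring of a trap of depth $h$ have depth $h+1$, so depth $h$ has scale $q_h=4^{-h}q_0$. No machine ever holds two open traps.

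The stage ends at the first time when, after all events at that time, the open traps of some one depth have total value at least $\kappa X$. We set the open traps of that depth anew, halving their scale and dividing their values by $2^{k+1}$. They start the next stage, with total value at least $2X$. All other traps are no longer fed or counted.

The first stage starts with a single job of weight $2$, which has size $2$ on each of two machines. It forms a trap of scale $1$ and value $1$.

Every job has a new machine to which $A$ did not send it, and no other job can ever use that machine. Define the *mass* of the job as its cost there at speed $1/2$. The first job has mass $2\cdot4^k\le B$. A job fed to a trap of scale $q$ and value $v$ has mass $wq^k\le\mu v/N$.

**Lemma 6.** *Consider a stage, and measure time from its start.*

*(a) If the stage has not ended by time $t\le\tau q_0$, then the traps of depth $h$ set by time $t$ have total value at most $2\kappa\tau4^hX$.*

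*(b) The jobs fed in the stage by time $\tau q_0$ have total mass at most $BX$.*

*(c) The stage ends by time $\tau q_0$.*

*Proof.* Before the stage ends, the open traps of each depth have total value less than $\kappa X$.

(a) A trap of depth $h$ stays open for time at least $q_h$. So it is open at time $t$, or at one of the at most $\tau4^h$ multiples of $q_h$ in $[0,t)$. The total value is at most $(\tau4^h+1)\kappa X$.

(b) Feeding a trap of depth $h$ and value $v$ for time $d$ releases mass at most $\mu vd/q_h$. The total is at most $\sum_{h<L}\mu\kappa X\tau4^h\le BX$.

(c) Take the first stage for which the claim fails, and stop the input at its time $\tau q_0$. The value $X$ at least doubles from stage to stage, so by (b) the whole input has mass at most $B+2BX\le3BX$. Hence $A$ pays at most $3RBX<\tau^kX/2$. It follows that the traps of depth $0$ that are still open have total value less than $X/2$.

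Let $Y_h$ be the total value of the traps of depth $h$ set in this stage. Lemma 5 applies to every fed trap that has closed, because $\tau q_0\le q_h/(8\eta)$. Thus

$$Y_1\ge\rho X/2=8bX,\qquad Y_{h+1}\ge\rho(Y_h-\kappa X)\quad(1\le h<L).$$

Since $8b\ge2\kappa$, induction gives $Y_h\ge(8b)^hX$. In particular $Y_L\ge2^L\tau4^LX>2\kappa\tau4^LX$, contradicting (a). □

**Theorem 3.** *Let $k>1$. No deterministic immediate-dispatch algorithm is universally scalable for the weighted $\ell_k$-norm of flow-time on unrelated machines, even if weights do not depend on the machine.*

*Proof.* Suppose that $A$ is such an algorithm, take $R$ as above, and run $H$ stages. Within the time limit of Lemma 6, a trap receives at most $\tau4^LN$ jobs. So the number of machines needed is bounded in terms of the parameters and can be fixed in advance.

At the end, the newly set traps have total value $X\ge2^H$, and $A$ pays at least $X$. The starting values of the $H$ completed stages sum to at most $X$.

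The adversary of speed $1-\eta\ge1/2$ sends the first job, and the last job fed to each trap, to the new machine that $A$ did not use. Each of these jobs costs at most its mass. Apply Lemma 6(a) just before the end of a stage with starting value $X'$. The traps that received a job in this stage have total value at most $\sum_{h<L}2\kappa\tau4^hX'\le\kappa\tau4^LX'$. Hence the last jobs of all stages together cost at most $BX/N$.

Every other job is run at once on the machine of its trap. It finishes after time $\Delta$, when the next job is fed to the same trap. Traps on one machine are fed during successive periods, so these jobs never overlap. Each costs $N^{-k}$ times its mass. By Lemma 6(b), together they cost at most $BX/N$.

The ratio against speed $1-\eta$ is therefore at least

$$\frac X{B+2BX/N}\ge\frac1{B(2^{-H}+2/N)} .$$

This is unbounded as $H,N\to\infty$, while $\eta$ and $B$ stay fixed. □

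### 4.3 Consequences for an Earlier Claim

Theorem 5 of [16] concerns convex functions with $f(0)=f'(0)=0$ whose property (P1) implies $f(2z)=O(f(z))$. Every non-zero function of this kind is a cost function with $f(z)/z\to0$ as $z\to0$, so $\Gamma(f)=\infty$. The algorithm in that theorem is deterministic and does not use $\epsilon$. By Corollary 2, the claimed guarantee fails for every such $f$.

The failure can also be seen directly. The assignment rule of [16] evaluates $f$ at the time a pending job still has to wait, and ignores how long it has already waited. Take $f(z)=z^2$ and two machines. First release, at time $0$, a job of size $1$ and weight $1$ that can use only machine 1. Then release one job at each of the times $0,1,\dots,n-1$, with size $1$ and weight $2$ on machine 1, and size $\sigma$ and weight $6/\sigma^2$ on machine 2.

The rule scores machine 1 at $2f(1)+f(2)-f(1)=5$ and machine 2 at $6/\sigma$. So all jobs go to machine 1 and run ahead of the first job, which then costs $(n+1)^2$. An adversary of speed $\sigma$ uses machine 2 for them and pays $(6n+1)/\sigma^2$. Corollary 2 shows that including the ages in the rule cannot restore universal scalability.

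## 5 A Randomized Universally Scalable Algorithm

**The Problem.** Let $f$ be a cost function with $f(2z)\le Df(z)$ for all $z$, and put $\beta=2D$. Assume that against each speed $\sigma<1$, some deterministic immediate-dispatch algorithm has a finite ratio.

For $l\ge1$ let $\sigma_l=1-2^{-l}$. Take the algorithm for speed $\sigma_l/\sigma_{l+1}$ and give it all sizes divided by $\sigma_{l+1}$. This yields an algorithm $A_l$ that uses only speed $\sigma_{l+1}$ and pays at most $C_l\,\mathrm{OPT}_{\sigma_l}$, for some constant $C_l$. We simulate these algorithms on the whole input.

Let $c_l(j)$ be the least integer power of $\beta$ that bounds the cost of $A_l$ on each of $I_1,\dots,I_j$. It is non-decreasing in $j$, and $c_l(n)\le\beta C_l\,\mathrm{OPT}_{\sigma_l}(I)$.

**Assignment Policy.** Draw independent numbers $U_l$, uniform in $[0,\beta^l]$, and let $K_l=\beta^{2l}e^{U_l}$. When job $j$ arrives, compute

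$$V(j)=\min_{l\ge1}K_l\,c_l(j).$$

The least minimizing index $l$ is the *level* of $j$. Send $j$ to the machine chosen for it by $A_l$. The values $c_l(j)$ are bounded below by the optimal cost of the first job at unit speed, and $K_l\ge\beta^{2l}$. So only finitely many levels have to be examined.

**Scheduling Policy.** A *phase* is a maximal run of consecutive jobs with the same level $l$ and the same value $c_l(j)$, called its *budget*. The phase of the latest job is *current*, and the others are *past*. The *virtual schedule* of a phase of level $l$ with last job $j$ is the schedule of $A_l$ on $I_j$, restricted to the jobs of the phase. Its cost is at most the budget.

The current phase follows its virtual schedule in real time, which is possible because $A_l$ is online. Past phases continue their virtual schedules more slowly. While the current level is $l$, the $i$-th most recent past phase of level $h$ advances at rate $2^{-(l+1+h+i)}$. Each machine uses speed at most

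$$\sigma_{l+1}+2^{-(l+1)}\sum_{h,i\ge1}2^{-h-i}=1 .$$

**Analysis.** The costly event is a move to a high level, since it slows down all past phases. Let $Z_l$ be the largest $V(j)$ over the jobs $j$ of level less than $l$ that precede some job of level $l$. Put $Z_l=0$ if there is no such job.

**Lemma 7.** *The cost of the algorithm is at most $\beta^2\big(V(n)+\sum_lD^lZ_l\big)$.*

*Proof.* We first show that distinct phases of one level have distinct budgets. Suppose that jobs $j<j'$ have level $l$ and $c_l(j)=c_l(j')$. As $V$ is non-decreasing, it is constant from $j$ to $j'$, so $l$ remains a minimizer. Smaller indices were not minimizers at $j$ and cannot become so. Hence $j$ and $j'$ lie in one phase. Budgets within a level therefore grow by a factor of at least $\beta$.

The last phase costs at most $V(n)$. If a phase never advances at a rate below $2^{-s}$, its flow-times are stretched by at most $2^s$, and it costs at most $D^s$ times its budget.

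Let $b(l,h,i)$ be the budget of the $i$-th most recent past phase of level $h$, just after the last job of level $l$ arrives. Let it be $0$ if there is no such phase or job. Charge each past phase to the level $l$ that is current when its rate is lowest. Its rank $i$ only grows with time, so the past phases cost at most

$$\sum_{l,h,i}D^{l+1+h+i}\,b(l,h,i)\le D\beta\sum_{l,h}D^{l+h}\,b(l,h,1).$$

Here we used $b(l,h,i)\le\beta^{1-i}b(l,h,1)$.

A non-zero $b(l,h,1)$ equals $V(j)/K_h$ for a job $j$ of level $h$ that precedes a job of level $l$. So it is at most $\beta^{-2h}V(n)$, and at most $\beta^{-2h}Z_l$ if $h<l$. In the last sum, the terms with $h\ge l$ add up to at most $V(n)\sum_hh4^{-h}\le V(n)$. The terms with $h<l$ add up to at most $\sum_lD^lZ_l$. Finally, $1+D\beta\le\beta^2$. □

**Lemma 8.** *For $l\ge2$ let $W(j)=\min_{h<l}K_hc_h(j)$. Then $\mathbb E[Z_l\mid K_1,\dots,K_{l-1}]\le\beta^{-l}W(n)$.*

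*Proof.* The conditioning fixes the non-decreasing sequence $W$. For $1\le u<n$, let $\mathcal E_u$ be the event

$$W(u)\le K_l\,c_l(u)<W(u+1).$$

The number $c_l(u)$ is not random, and $\ln K_l$ is uniform on an interval of length $\beta^l$. Hence

$$\Pr[\mathcal E_u]\le\beta^{-l}\ln\frac{W(u+1)}{W(u)}\le\beta^{-l}\,\frac{W(u+1)-W(u)}{W(u)} .$$

Suppose that $j$ has level less than $l$ and that $j'>j$ has level $l$. Then $V(j)=W(j)\le K_lc_l(j)$ and $K_lc_l(j')<W(j')$. So some $u$ with $j\le u<j'$ satisfies

$$W(u)\le K_lc_l(u)\le K_lc_l(u+1)<W(u+1).$$

Thus $\mathcal E_u$ occurs and $V(j)\le W(u)$. Consequently $Z_l\le\sum_uW(u)\mathbf 1_{\mathcal E_u}$. Taking expectations, the sum telescopes. □

**Theorem 4.** *Let $f$ be a cost function with $f(2z)\le Df(z)$. Suppose that against each speed $\sigma<1$, some deterministic immediate-dispatch algorithm has a finite ratio. Then the randomized immediate-dispatch algorithm $A$ above is universally scalable against an oblivious adversary. For every $h\ge1$ and $\sigma\le1-2^{-h}$,*
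$$R_A(\sigma)\le(2+hD^h)\,\beta^{2h+3}e^{\beta^h}C_h .$$

*Proof.* Let $\Theta=\beta^{2h}e^{\beta^h}c_h(n)$, so that $K_hc_h(n)\le\Theta$ for all random choices. Then $V(n)\le\Theta$, and $Z_l\le\Theta$ for every $l$. For $l>h$, Lemma 8 gives $\mathbb E[D^lZ_l]\le2^{-l}\Theta$. By Lemma 7, the expected cost is at most $\beta^2(2+hD^h)\Theta$. It remains to use $c_h(n)\le\beta C_h\mathrm{OPT}_{\sigma_h}\le\beta C_h\mathrm{OPT}_\sigma$. □

For every integer $k\ge2$ and $0<\epsilon\le1$, Im and Moseley [11] give a deterministic immediate-dispatch algorithm that is $(1+\epsilon)$-speed $O(k/\epsilon^{2+2/k})$-competitive for the weighted $\ell_k$-norm on unrelated machines. We apply Theorem 4 with $D=2^k$ and the least admissible $h$, for which $2^h\le2/(1-\sigma)$. Jensen's inequality transfers the bound from the $k$-th power to the norm.

**Corollary 4.** *For every integer $k\ge2$, one randomized immediate-dispatch algorithm is $(1+\epsilon)$-speed $\exp(O_k(\epsilon^{-k-1}))$-competitive for the weighted $\ell_k$-norm of flow-time on unrelated machines, against an oblivious adversary and for all $0<\epsilon\le1$ simultaneously.*

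## 6 Conclusion and Further Directions

On unrelated machines with machine-dependent weights, a deterministic non-migratory scheduler can do without knowing its speed advantage exactly when the cost is concave up to a constant factor. For the weighted $\ell_k$-norms with integer $k\ge2$, it needs either that knowledge or random choices, and each of them suffices.

Our lower bounds use weights, an unbounded number of machines and the absence of migration. We do not know whether they hold for unweighted jobs, for a fixed number of machines, or for migratory algorithms. It is also open whether a randomized universally scalable algorithm for $\ell_k$-norms can have a ratio polynomial in $1/\epsilon$.
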